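# Tight average-case bounds for learning output distributions of quantum circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the statistical query complexity of learning the output distribution of a brickwork random quantum circuit of polynomial depth, up to a constant factor in the exponent. For $n$ qubits, depth $d$, constant accuracy and inverse polynomial tolerance, we prove two results:

- At depth $d=n^{\Theta(1)}$, $2^{\Theta(nd\log n)}$ queries are necessary and sufficient, even to succeed on an inverse polynomial fraction of circuits. At linear depth this is $2^{\Theta(n^2\log n)}$, where the earlier lower bound was $\Omega(2^n)$.
- At every depth from $C\log n$ to $2^{n/64}$, $2^{\Omega(nd/\log d)}$ queries are necessary. At logarithmic depth this exceeds $2^n$, where the earlier lower bound was polynomial.

The first result settles, at polynomial depth, the problem of matching upper and lower bounds posed by Nietner et al.

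## 1 Introduction

A brickwork circuit of depth $d$ on $n$ qubits has $nd/2$ gates. Its output distribution can always be learned by brute force: discretize every gate and test the resulting candidates against each other. This takes $2^{O(nd\log(nd))}$ statistical queries and uses nothing about the circuit except its size. Training methods for quantum circuit Born machines rest on the hope that typical instances allow something better.

Nietner, Ioannou, Sweke, Kueng, Eisert, Hinsche and Haferkamp [NIS+25] showed that typical instances are hard. At finite depth, however, their lower bound has exponent $\Omega(\min(n,d))$, far below the number of gates. They left the gap as an open problem, which we phrase as follows:

> *Can the output distribution of a typical quantum circuit be learned with substantially fewer queries than exhaustive search?*

We show that it cannot.

### 1.1 Set-up

**Random quantum circuits:** We use the model of [NIS+25]. An even number $n$ of qubits lie on a ring. Odd layers act on the pairs $(1,2),\dots,(n-1,n)$ and even layers on $(2,3),\dots,(n,1)$. The gates are independent and Haar random in $\mathrm U(4)$. We write $\mu_C$ for the law of the depth-$d$ circuit $U$, and $P_U(x)=|\langle x|U|0^n\rangle|^2$.

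**Statistical queries:** A statistical query (SQ) is a function $\phi:\{0,1\}^n\to[-1,1]$. The oracle may return any number within the tolerance $\tau$ of $P_U[\phi]=\mathbf E_{x\sim P_U}\phi(x)$. An algorithm $\epsilon$-learns $P_U$ if it outputs a distribution $Q$, in any representation, with $\mathrm d_{\rm TV}(P_U,Q)\le\epsilon$.

**Average-case complexity:** We count the queries $q$ needed to succeed with probability $\beta$ against every valid oracle. The learner may be adaptive, probabilistic or quantum, and its running time is unrestricted. The probability is over both $U\sim\mu_C$ and the learner's randomness.

### 1.2 Our results

**Informal Theorem 1.** *Let $\epsilon\le1/4$ be a positive constant, let $1/\mathrm{poly}(n)\le\tau\le\epsilon/4$, and let $n$ be large.*

1. ***Polynomial depth:*** *For $d=n^{\Theta(1)}$, $q=2^{\Theta(nd\log n)}$ queries are necessary and sufficient for every $\beta\ge1/\mathrm{poly}(n)$. More generally, $q=2^{\Omega(nd\log\min(n,d))}$ queries are necessary whenever $\min(n,d)\ge\log^{17}(nd)$ (Theorem 7 and Proposition 3).*
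2. ***Logarithmic depth and beyond:*** *For $C\log n\le d\le2^{n/64}$, $q=2^{\Omega(nd/\log d)}$ queries are necessary for every $\beta\ge2^{-c\min(n,d)}$ (Theorem 12).*

*Here $c>0$ is absolute and $C$ depends only on the polynomial bounding $1/\tau$.*

The table compares the bounds on $\log q$.

| Depth | Lower bound in [NIS+25] | Lower bound here | Upper bound |
|---|---|---|---|
| $C\log n$ | $\Omega(\log n)$ | $\Omega(n\log n/\log\log n)$ | $O(n\log^2n)$ |
| $\Theta(n)$ | $\Omega(n)$ | $\Omega(n^2\log n)$ | $O(n^2\log n)$ |
| $n^{\Theta(1)}$ | $\Omega(\min(n,d))$ | $\Omega(nd\log n)$ | $O(nd\log n)$ |

The admissible success probability also improves. At sublinear depth, [NIS+25] requires $\beta>3/4$, whereas our thresholds tend to zero.

### 1.3 Related work

**Statistical queries:** The model is due to Kearns [Kea98]. Hinsche et al. [HIN+23] proved worst-case hardness for Born distributions, and [NIS+25], the closest work to ours, treated the average case. Later papers extended such bounds to quantum statistical queries [AHS23, Nie23, WD24] and to other ensembles [SHHA25, Wes26]. We know of no earlier average-case bound for brickwork circuits whose exponent scales with the number of gates. Our reduction follows [Fel17, NIS+25], with an added restriction to a likely event. Such conditioning is a familiar device in low-degree lower bounds [Wei25].

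**Unitary designs:** Building on [BHH16, CHH+25], Baer and Haah [BH26] proved a constant spectral gap for all moments. This and anticoncentration [BCG21, DHB22] are the two results on random circuits that our theorems rely on. Designs of logarithmic depth were constructed in [SHH25], and Li [Li26b] recently obtained optimal design depths for the open brickwork chain. Better designs alone do not give our bounds, because the criterion of [NIS+25] can never certify more than $2^{O(d\log d)}$ queries (Remark 1).

**Circuit complexity:** The idea that different gates move a circuit in independent directions underlies the complexity lower bounds of [HFK+22, Li26a]. We need a version at constant resolution that survives measurement and holds against arbitrary queries.

**Learning from copies:** Learning shallow random circuits from copies of their output states is studied in [AHS26]. That model permits measurements in other bases and is not covered by our bounds.

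### 1.4 Proof overview

Both proofs construct a likely event on which each fixed query distinguishes very few circuits from the uniform distribution.

**Polynomial depth.** We draw a circuit and insert $m=\Theta(nd)$ random rotations by angles of order $\lambda/\sqrt m$, where $\lambda$ is a small power of $n$. By Haar invariance this does not change the ensemble. We then show that two angle vectors give nearly uncorrelated output distributions unless their projections onto $\Omega(m)$ directions are within distance $O(\sqrt\lambda)$. Typical distances are of order $\lambda$, so a query detects only a $\lambda^{-\Omega(m)}$ fraction of the angle vectors.

Moment estimates control one pair of angle vectors at a time, and they are much too weak for a union bound over all pairs. We get around this by showing that the output distribution is close to a low-degree function of the angles. For such functions, an estimate on average implies an estimate everywhere.

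**Logarithmic depth.** We expand the output in Pauli paths and discard those that are trivial on too much of the circuit. A second-moment estimate shows that the discarded part is usually small for all queries at once. For the remaining part, the spectral gap acts simultaneously in $\Omega(n/\log d)$ blocks. High moments then contract by $e^{-\Omega(n/\log d)}$ per layer.

### 1.5 Discussion and future work

At polynomial depth, the average-case and worst-case complexities agree up to a constant in the exponent. Three questions remain.

1. At the other depths we cover, the exponents differ from the upper bound by logarithmic factors. Is $nd\log(nd)$ the right exponent throughout? The representation-dependent gap of [Li26b] may help to remove the factor $\log d$ from Theorem 12.
2. Our constants are far from practical. What is the least $C$ for which depth $C\log n$ is exponentially hard?
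3. Our bounds concern statistical queries only. Do they have a computational counterpart for learning from samples?

## 2 Notation and preliminaries

Throughout, $n$ is sufficiently large, $D=2^n$, and $\mathcal U$ is the uniform distribution. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Statistical query learning

A lower bound for one tolerance also holds for all larger tolerances. Let $\mathcal G$ be an event, which may depend on $U\sim\mu_C$ and on auxiliary randomness. The *maximally distinguishable fraction on $\mathcal G$* is

$$\mathfrak f(\mathcal G)=\sup_\phi\Pr\big[\mathcal G\text{ and }|P_U[\phi]-\mathcal U[\phi]|>\tau\big].$$

The following lemma is proved in Appendix A.

**Lemma 1.** *Let $d\ge1$, let $Q$ be a fixed distribution, and put $S_Q=\{x:Q(x)>100/D\}$. Then*

$$\Pr\big[\mathrm d_{\rm TV}(P_U,Q)\le\tfrac14\text{ and }P_U(S_Q)\le\tfrac1{50}\big]\le e^{-cn}.$$

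**Lemma 2.** *Let $\epsilon\le1/4$ and $\tau\le1/100$. For every event $\mathcal G$, a learner making $q$ queries has success probability*

$$\beta\le(q+1)\,\mathfrak f(\mathcal G)+\Pr[\mathcal G^c]+e^{-cn}.$$

*Proof.* Let the oracle reply $\mathcal U[\phi]$ whenever that is valid, and $P_U[\phi]$ otherwise. Couple the learner's run with an ideal run in which every reply is $\mathcal U[\phi]$. The ideal run produces queries $\phi_1,\dots,\phi_q$ and a hypothesis $Q$ that are independent of $U$ and $\mathcal G$. If it produces no hypothesis, set $Q=\mathcal U$.

Let $\phi_{q+1}$ be the indicator of $S_Q$, and note that $\mathcal U(S_Q)\le1/100$. Except with probability $\Pr[\mathcal G^c]+(q+1)\mathfrak f(\mathcal G)$, we have $|P_U[\phi_i]-\mathcal U[\phi_i]|\le\tau$ for all $i\le q+1$. In that case the two runs agree and $P_U(S_Q)\le1/50$. Now apply Lemma 1. ∎

**Remark 1.** The event $\mathcal G$ is essential. With probability $d^{-O(d)}$, all $d$ gates touching the first qubit are within $1/(4d)$ of the identity in operator norm. The query $(-1)^{x_1}$ then has expectation at least $1/2$. Hence the unrestricted fraction used in [NIS+25] is at least $d^{-O(d)}$. A similar rare event appears in [COK26].

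For completeness, we include the net upper bound noted in [NIS+25].

**Proposition 3.** *If $\tau\le\epsilon/4$, then $(Cnd/\epsilon)^{O(nd)}$ queries suffice to $\epsilon$-learn every $P_U$.*

*Proof.* Put $\eta=\epsilon/6$. Discretizing each gate to precision $\eta/(nd)$ gives an $\eta$-net of output distributions of size $(Cnd/\epsilon)^{O(nd)}$. Query the indicator of $\{x:Q(x)>Q'(x)\}$ for all pairs $Q,Q'$ in the net. Output a net element consistent with all answers up to $\eta+\tau$.

The element $Q^*$ nearest to $P_U$ is consistent. Every consistent element is within $2(\eta+\tau)$ of $Q^*$, and hence within $3\eta+2\tau\le\epsilon$ of $P_U$. ∎

### 2.2 Random quantum circuits

We write $\mathrm{Tr}$ for the trace and $\mathrm{tr}$ for the normalized trace. Let $\mathcal H$ be the space of $n$-qubit operators with inner product $\langle X,Y\rangle=\mathrm{tr}(X^\dagger Y)$. The Pauli strings form an orthonormal basis, and $\mathrm{Ad}_VX=VXV^\dagger$ is unitary on $\mathcal H$.

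A *round* is an odd layer followed by an even layer. Its $k$-th moment operator is $M=\mathbf E\,\mathrm{Ad}_V^{\otimes k}$. A *block* is an interval $I\subseteq\{1,\dots,n\}$ made of odd-layer pairs. Let $M_I$ be the moment operator of one round on $I$ with open boundaries. Let $\Pi_I$ be the moment operator of a Haar unitary on $I$, which is an orthogonal projection, and put $\Pi=\Pi_{\{1,\dots,n\}}$.

**Fact 4** ([BH26, Theorem 1.3(3)]). *There is an absolute constant $\gamma\in(0,1]$ such that $\|M_I-\Pi_I\|\le e^{-\gamma}$ for every block $I$ and every $k$.*

**Fact 5** ([DHB22, Theorem 1]). *At every depth at least $d_0=\log_{5/4}n+4$, we have $D\,\mathbf E\sum_xP_U(x)^2\le4$.*

Haar invariance gives $M_I\Pi_I=\Pi_IM_I=\Pi_I$. For disjoint blocks $I_1,I_2,\dots$, the gates inside the blocks can be applied first, so

$$M=M'\bigotimes_bM_{I_b},\tag{1}$$

where $M'$ is the moment operator of the other gates of the round. In particular, $\|M-\Pi\|\le e^{-\gamma}$.

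Second moments are described by the standard Markov chain on Pauli strings [HL09, AGL+23]. For a layer $V$ and non-identity strings $P,Q$, put $L(P,Q)=\mathbf E\langle P,\mathrm{Ad}_VQ\rangle^2$. Let $K=L_{\rm even}L_{\rm odd}$. On the non-identity strings, let $u$ be the constant unit vector and $\zeta$ the indicator of the strings $Z_S=\prod_{i\in S}Z_i$.

**Lemma 6.**

- *(a) For a layer $V$, we have $\mathbf E\langle P,\mathrm{Ad}_VQ\rangle\langle P',\mathrm{Ad}_VQ'\rangle=\delta_{PP'}\delta_{QQ'}L(P,Q)$. The same holds for $t$ rounds with $K^t$ in place of $L$.*
- *(b) $K$ is doubly stochastic and $\|K-uu^{\mathsf T}\|\le e^{-\gamma}$. Hence $K^t(P,Q)\le e^{-\gamma t}+(4^n-1)^{-1}$.*
- *(c) For $t\ge d_0$ alternating layers, $\|L_t\cdots L_1\zeta\|^2\le3$.*

*Proof.* Part (a) follows from invariance under left and right multiplication by Pauli strings.

A Haar gate replaces a non-identity two-qubit string by a uniformly random one. Thus each $L$ is symmetric, stochastic and idempotent. For $k=2$, the restrictions of $M$ and $\Pi$ to the span of the vectors $P\otimes P$ are $K$ and $uu^{\mathsf T}$. This proves (b).

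The squared norm in (c) equals $\langle\zeta,L_1\cdots L_t\cdots L_1\zeta\rangle$. By (a) and Parseval's identity, this is $D\,\mathbf E\sum_xP_U(x)^2-1$ at depth $2t-1$. Fact 5 applies to either starting parity, by rotating the ring. ∎

## 3 Random quantum circuits of polynomial depth

**Theorem 7** (Formal version of part 1 of Informal Theorem 1). *Let $\lambda=\lfloor\min(n,d)^{1/16}\rfloor$ and suppose that $\lambda\ge\ln(nd)$. Let $\epsilon\le1/4$ and $\tau\ge e^{-\lambda}$. Every learner with success probability $\beta$ makes $q$ queries, where*

$$q+1\ge\big(\beta-e^{-\lambda^2}\big)\min(n,d)^{cnd}.$$

**Remark 2.** For $d=n^{\Theta(1)}$ this matches Proposition 3 up to a constant in the exponent. It does so even when $\tau$ and $\beta$ are as small as $\exp(-n^a)$ for a small constant $a>0$.

### 3.1 Perturbed circuits

Put $\ell=\lambda^4$ and $T=\lfloor d/(8\ell)\rfloor$. Split the circuit as

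$$U=F\,Y_TB_T\cdots Y_1B_1,$$

where each *buffer* $B_a$ and each *window* $Y_a$ consists of $\ell$ rounds. The final part $F$ has at least $d/2\ge2\ell$ layers.

Mark $\lfloor n/(5\ell)\rfloor$ intervals of $\ell$ qubits, separated around the ring by at least $4\ell$ qubits. A *cell* is a marked interval together with a window. It contains $\ell^2$ *locations*, one for each of its qubits and rounds. The total number $m$ of locations satisfies

$$nd\ge m\ge nd/50\ge\lambda^{32}/50.$$

For $\theta\in\mathbb R^m$, let $U_\theta$ be the circuit with $e^{i\theta_jZ}$ inserted at each location $j$, just before its round. Each rotation can be absorbed into a Haar gate, so $U_\theta\sim\mu_C$ for every fixed $\theta$.

Put $s=\lambda/\sqrt m$, and let $\Theta$ be the set of midpoints of $\lambda$ equal subintervals of $[-s,s]$. We draw $\theta$ uniformly from $\Theta^m$, independently of $U$. The learner's instance is $U_\theta$.

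Define $v_\theta=DP_{U_\theta}-1\in L^2(\mathcal U)$, so that

$$P_{U_\theta}[\phi]-\mathcal U[\phi]=\langle\phi,v_\theta\rangle.$$

We compare these vectors with a simpler family. Let $H_j$ be the operator $Z$ at location $j$, conjugated back to the start of its window by the unperturbed gates. The perturbed window equals $Y_aW_a(\theta)$, where $W_a(\theta)$ is the time-ordered product of its factors $e^{i\theta_jH_j}$.

The light cone of $H_j$ stays within $2\ell-2$ sites of its marked interval. Consequently $W_a$ is a tensor product of unitaries $W_\alpha$, one for each cell $\alpha$ of the window. Different cells depend on disjoint sets of gates. Put

$$\Psi_\theta=\bigotimes_{a=1}^TW_a(\theta)\in\mathcal H^{\otimes T},\qquad\omega_\theta=\Psi_\theta\otimes\overline{\Psi_\theta}.$$

These are unit vectors, and

$$\kappa(\theta,\theta'):=\langle\omega_\theta,\omega_{\theta'}\rangle=\prod_\alpha\big|\mathrm{tr}\,W_\alpha(\theta)^\dagger W_\alpha(\theta')\big|^2.$$

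### 3.2 Correlation of two fixed perturbations

We need a weak form of the $4$-design property. Much stronger results are known on the open chain [Li26b]. Appendix B gives a short proof on the ring.

**Lemma 8.** *Let $k=4$ and $t\ge C\log^2n$. For all density operators $y,y'$ on four copies of the system,*

$$\big|\mathrm{Tr}\big[y'(M^t-\Pi)(y)\big]\big|\le D^{-4}e^{-\gamma t/2}.$$

**Lemma 9.** *For fixed $\theta,\theta'$, we have $\mathbf E_U|\langle v_\theta,v_{\theta'}\rangle-\kappa(\theta,\theta')|^2\le e^{-c\ell}$.*

*Proof.* Let $\psi,\psi'$ be the two perturbed states just before $F$. We first compute their overlap and then account for $F$ and the measurement.

*The overlap.* Let $B$ be a buffer. Let $X,X'$ be fixed operators with Pauli coefficients $x_P,x'_Q$. By Lemma 6(a),

$$\mathbf E\big|\mathrm{tr}(B^\dagger XBX')-\mathrm{tr}X\,\mathrm{tr}X'\big|^2=\sum_{P,Q\ne\mathbb 1}|x_P|^2|x'_Q|^2K^\ell(P,Q).\tag{2}$$

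If $X$ and $X'$ are unitary, this is at most $e^{-c\ell}$ by Lemma 6(b), since $\ell\le n$. If $X$ is unitary and $X'=D|0^n\rangle\langle0^n|$, it is at most

$$\|K^\ell\zeta\|_\infty\le\sqrt3\big(e^{-\gamma\lfloor\ell/2\rfloor}+(4^n-1)^{-1/2}\big)\le e^{-c\ell}.$$

Here we applied Lemma 6(c) to the first half of the buffer and Lemma 6(b) to the second half.

Write $W_a=W_a(\theta)$ and $W_a'=W_a(\theta')$, and define unitaries

$$X_T=W_T^\dagger W_T',\qquad X_a=W_a^\dagger Y_a^\dagger B_{a+1}^\dagger X_{a+1}B_{a+1}Y_aW_a'.$$

Then $\langle\psi|\psi'\rangle=\langle0^n|B_1^\dagger X_1B_1|0^n\rangle$. By (2), this is within $e^{-c\ell}$ of $\mathrm{tr}X_1$ in $L^2$.

Next, $X_{a+1}$ and $Y_aW_a'W_a^\dagger Y_a^\dagger$ do not depend on $B_{a+1}$. So (2) shows that $\mathrm{tr}X_a$ is within $e^{-c\ell}$ of $\mathrm{tr}X_{a+1}\,\mathrm{tr}(W_a^\dagger W_a')$ in $L^2$. All these traces have modulus at most one, and $T\le e^\lambda$. Summing the errors gives

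$$\mathbf E\big|\langle\psi|\psi'\rangle-\langle\Psi_\theta,\Psi_{\theta'}\rangle\big|^2\le e^{-c\ell}.\tag{3}$$

*The measurement.* Fix $\psi,\psi'$ and put $o=|\langle\psi|\psi'\rangle|^2$. Let $P,P'$ be the Born distributions of $F\psi,F\psi'$, and set

$$\Xi=D\sum_xP(x)P'(x)=1+\langle v_\theta,v_{\theta'}\rangle.$$

Suppose first that $F$ is Haar random. Then $\mathbf E\,\Xi=(1+o)D/(D+1)$. The Weingarten function on $S_4$ is $D^{-4}(\delta_{\sigma,\rm id}+O(1/D))$ [CS06]. Therefore $\mathbf E\,P(x)P'(x)P(x')P'(x')$ equals $D^{-4}((1+o)^2+O(1/D))$ for $x\ne x'$, and is $O(D^{-4})$ for $x=x'$. It follows that $\mathbf E(\Xi-1-o)^2=O(1/D)$.

For the actual $F$, apply Lemma 8 to its first $\ell\ge\ln^4n$ rounds, conditioning on the later gates. Each monomial $P(x_1)P'(x_2)P(x_3)P'(x_4)$ has expectation within $D^{-4}e^{-\gamma\ell/2}$ of its Haar value. Now $\Xi^2$ is $D^2$ times a sum of $D^2$ such monomials, and $\Xi$ is $D$ times a sum of $D^3$ of them. Hence $\mathbf E(\Xi-1-o)^2\le e^{-c\ell}$. Together with (3), this proves the lemma. ∎

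### 3.3 Small-ball probability

**Lemma 10.** *With probability at least $1-e^{-\lambda^8/25}$ over $U$, every $\theta'\in\Theta^m$ satisfies*

$$\Pr_\theta\big[\kappa(\theta,\theta')>e^{-3\lambda}\big]\le\lambda^{-cm}.$$

*Proof.* Let $G$ be the block-diagonal $m\times m$ matrix with blocks $G_\alpha=(\langle H_i,H_j\rangle)_{i,j\in\alpha}$. It is real and positive semidefinite, with trace $m$.

*Many eigenvalues are large.* Suppose that locations $i,j$ of a cell are $t$ rounds apart. Then $G_{ij}=0$ unless their qubits are within distance $2t$. Also $\mathbf E\,G_{ij}^2\le2e^{-\gamma t}$ by Lemma 6(b). Summing gives $\mathbf E\,\mathrm{Tr}\,G^2\le C_0m$ for an absolute constant $C_0$.

The $m/\ell^2$ variables $\mathrm{Tr}\,G_\alpha^2$ are independent and lie in $[0,\ell^4]$. By Hoeffding's inequality, $\mathrm{Tr}\,G^2\le(C_0+1)m$ except with probability $e^{-2m/\ell^6}\le e^{-\lambda^8/25}$. Assume this bound.

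The eigenvalues that are at least $1/2$ sum to at least $m/2$. By Cauchy–Schwarz, their number is $p\ge m/(4C_0+4)$. Let $\Lambda$ be the projection onto their eigenvectors.

*Linearization in a cell.* Put $b=\ell^2$ and $\delta=\theta'-\theta$. Throughout $[-s,s]^m$, both $W_\alpha-\mathbb 1$ and $\partial_jW_\alpha-iH_j$, for $j\in\alpha$, have operator norm at most $bs$. Integrating from $\theta$ to $\theta'$ gives

$$W_\alpha(\theta)^\dagger W_\alpha(\theta')=\mathbb 1+i\sum_{j\in\alpha}\delta_jH_j+E_\alpha,\qquad\|E_\alpha\|_\infty\le4b^2s^2.$$

The traceless part of this unitary has squared norm at least $\frac12\delta_\alpha^{\mathsf T}G_\alpha\delta_\alpha-16b^4s^4$. For a unitary $X$, that squared norm equals $1-|\mathrm{tr}X|^2$. We multiply over the $m/b$ cells and use $16b^3s^4m=16\lambda^{28}/m\le1$ to obtain

$$\kappa(\theta,\theta')\le\exp\big(1-\tfrac12\delta^{\mathsf T}G\delta\big).$$

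Thus $\kappa(\theta,\theta')>e^{-3\lambda}$ implies $\|\Lambda\delta\|\le4\sqrt\lambda$.

*Counting.* Let $\xi$ be independent and uniform in $[-s/\lambda,s/\lambda]^m$. Then $\|\xi\|\le1$, and $\theta+\xi$ is uniform on $[-s,s]^m$. Its density is at most $3^m$ times that of $\mathcal N(0,s^2\mathbb 1)$. A $p$-dimensional ball of radius $R$ has volume at most $(2\pi eR^2/p)^{p/2}$. Since $ps^2\ge c\lambda^2$, we conclude that

$$\Pr\big[\|\Lambda(\theta+\xi-\theta')\|\le5\sqrt\lambda\big]\le3^m\Big(\frac{25e\lambda}{ps^2}\Big)^{p/2}\le3^m(C/\lambda)^{p/2}\le\lambda^{-cm}.\qquad∎$$

### 3.4 From fixed pairs to all pairs

A Hilbert-space-valued function on $\Theta^m$ has the orthogonal Efron–Stein decomposition

$$f=\sum_Sf_S,\qquad f_S=\prod_{j\in S}(1-\mathbf E_j)\prod_{j\notin S}\mathbf E_j\,f,$$

where $\mathbf E_j$ averages over $\theta_j$. Put $r=100\lambda^2$ and $\tilde f=\sum_{|S|\le r}f_S$.

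**Lemma 11.** *With probability at least $1-e^{-2\lambda^2}$ over $(U,\theta)$, both of the following hold:*

- *(i) $\|v_\theta-\tilde v_\theta\|\le e^{-3\lambda}$ and $\|\omega_\theta-\tilde\omega_\theta\|\le e^{-3\lambda}$.*
- *(ii) $|\langle\tilde v_{\theta'},\tilde v_{\theta''}\rangle-\langle\tilde\omega_{\theta'},\tilde\omega_{\theta''}\rangle|\le e^{-3\lambda}$ for all $\theta',\theta''\in\Theta^m$.*

*Proof.* (i) Suppose that $f$ has norm at most $B$ on all of $\mathbb R^m$. Suppose also that, in each variable $t$, it is a linear combination of $1$, $\cos2t$ and $\sin2t$. In that variable,

$$f(t)=f(0)+\sin^2t\,\big[f(\tfrac\pi2)-f(0)\big]+\sin t\cos t\,\big[f(\tfrac\pi4)-f(-\tfrac\pi4)\big].$$

The set $\Theta$ is symmetric about zero. So at a point of $\Theta$, the operation $1-\mathbf E_j$ is a signed combination of point evaluations with total weight at most $2s^2+2s\le4s$. Hence $\|f_S(\theta)\|\le B(4s)^{|S|}$, and

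$$\mathbf E_\theta\|f-\tilde f\|^2\le B^2\sum_{i>r}\binom mi(4s)^{2i}\le B^2\sum_{i>r}\Big(\frac{16e\lambda^2}{i}\Big)^i\le B^22^{-r}.$$

This applies to $\omega$ with $B=1$. It also applies to $v$, regarded as taking values in $L^2(\mu_C\times\mathcal U)$. There $B^2=3$, by Fact 5 and because $U_\theta\sim\mu_C$ for every real $\theta$. By Markov's inequality, (i) fails with probability at most $4e^{6\lambda}2^{-r}$.

(ii) Let $\Delta(\theta',\theta'')=\langle v_{\theta'},v_{\theta''}\rangle-\kappa(\theta',\theta'')$. The difference in (ii) is the orthogonal projection $\tilde\Delta$ of $\Delta$ onto the functions of degree at most $r$ in each argument.

This function space has dimension at most $(m\lambda)^{2r}\le e^{400\lambda^3}$. It is invariant under permuting the values of each coordinate, and these permutations act transitively. Its reproducing kernel therefore has constant diagonal, equal to its dimension. By Cauchy–Schwarz,

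$$\max|\tilde\Delta|^2\le e^{400\lambda^3}\,\mathbf E_{\theta',\theta''}|\Delta|^2.$$

By Lemma 9 and Markov's inequality, (ii) fails with probability at most $\exp(6\lambda+400\lambda^3-c\lambda^4)$. The two failure probabilities sum to at most $e^{-2\lambda^2}$. ∎

### 3.5 Maximally distinguishable fraction

*Proof of Theorem 7.* We may take $\tau=e^{-\lambda}$. Let $\mathcal G$ be the event that the conclusions of Lemmas 10 and 11 hold for $(U,\theta)$. Then $\Pr[\mathcal G^c]+e^{-cn}\le e^{-\lambda^2}$.

Fix $U$ and a query $\phi$. Let $A$ be the set of $\theta$ with $(U,\theta)\in\mathcal G$ and $|\langle\phi,v_\theta\rangle|>\tau$. For $\theta,\theta'\in A$, Lemma 11 gives

$$|\langle\phi,\tilde v_\theta\rangle|\ge\tau/2,\qquad|\langle\tilde v_\theta,\tilde v_{\theta'}\rangle-\kappa(\theta,\theta')|\le4e^{-3\lambda}.$$

We now use the usual SQ-dimension argument [BFJ+94]. Choose a maximal family $\theta^1,\dots,\theta^N\in A$ with $\kappa(\theta^i,\theta^j)\le e^{-3\lambda}$ for $i\ne j$. Since $\|\phi\|\le1$, a suitable choice of signs gives

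$$\frac{N^2\tau^2}4\le\Big\|\sum_i\pm\tilde v_{\theta^i}\Big\|^2\le2N+5N^2e^{-3\lambda}.$$

Thus $N\le16e^{2\lambda}$. By maximality, every $\theta\in A$ has $\kappa(\theta,\theta^i)>e^{-3\lambda}$ for some $i$. Lemma 10 now gives $\Pr_\theta[A]\le16e^{2\lambda}\lambda^{-cm}$.

Averaging over $U$ yields $\mathfrak f(\mathcal G)\le\min(n,d)^{-cnd}$ for the instance $U_\theta\sim\mu_C$. Lemma 2 completes the proof. ∎

## 4 Random quantum circuits of logarithmic depth and beyond

The second argument loses logarithmic factors in the exponent. In return it covers a wider range of depths, tolerances and success probabilities.

**Theorem 12** (Formal version of part 2 of Informal Theorem 1). *Let $C\log n\le d\le2^{n/64}$, $\epsilon\le1/4$ and $2^{-n/4}\le\tau\le1/100$. Every learner with success probability $\beta$ makes $q$ queries, where*

$$q+1\ge\big(\beta-24\tau^{-2}2^{-cd}-e^{-cn}\big)\,2^{cnd/\log d}.$$

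**Remark 3.** The last appendix of [NIS+25] shows that $\Pr[\mathrm d_{\rm TV}(P_U,Q)<1/450]=O(2^{-n})$ for every fixed $Q$ and $d\ge Cn$. For $\epsilon<1/450$, this can replace Lemma 1. At sufficiently large linear depth, we then get $q=2^{\Omega(n^2/\log n)}$ already for $\beta\ge C2^{-n}$, the success regime considered there.

### 4.1 Truncating Pauli paths

We choose the parameters afresh.

- Let $w\le n$ be the least even integer that is at least $64\log_2d$.
- Partition the qubits into $m=\lfloor n/w\rfloor$ blocks $I_b$ with $w\le|I_b|<2w$, and put $D_b=2^{|I_b|}$.
- Let $T=\lfloor d/8\rfloor$, and let $k$ be the largest even integer that is at most $\gamma T/(64w)$.

Then $k\ge\gamma T/(128w)$ and $2\le k\le D_b^{1/64}$.

Let $E_b$ be the projection of $\mathcal H$ onto the operators that act as the identity on $I_b$. The operator $N=\sum_bE_b$ counts the blocks on which a Pauli string is trivial. Put

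$$\rho=D|0^n\rangle\langle0^n|-\mathbb 1=\sum_{S\ne\emptyset}Z_S.$$

Split $\mathrm{Ad}_U$ into the first $T$ rounds $\mathcal A_{\rm in}$, the next $2T$ rounds $\mathcal V_1,\dots,\mathcal V_{2T}$, and the remainder $\mathcal A_{\rm out}$. Both outer parts have at least $2T\ge d_0$ layers. Define the polynomial

$$\rho(z)=\mathcal A_{\rm out}(\mathcal V_{2T}z^N)\cdots(\mathcal V_1z^N)\mathcal A_{\rm in}\,\rho=\sum_j\rho_jz^j.$$

Its coefficients are Hermitian and traceless. For a query $\phi$, put $\Phi=\sum_x\phi(x)|x\rangle\langle x|$. Then $\|\Phi\|\le1$ and

$$P_U[\phi]-\mathcal U[\phi]=\langle\Phi,\rho(1)\rangle.$$

We discard the terms with $j>J:=2^{-13}nk$. For every query, their contribution is at most

$$\mathcal E=\Big(\sum_{S\ne\emptyset}\Big\langle Z_S,\sum_{j>J}\rho_j\Big\rangle^2\Big)^{1/2}.$$

**Lemma 13.** *We have $\mathbf E\,\mathcal E^2\le6\cdot2^{-cd}$.*

*Proof.* Expand in the Pauli basis between all layers. By Lemma 6(a), distinct paths are orthogonal. So $\mathbf E\,\mathcal E^2$ is the total Markov-chain weight of the paths that begin and end at non-identity $Z$-strings and accumulate a count above $J$. The exponential Markov inequality and Lemma 6(c), applied at both ends, give

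$$\mathbf E\,\mathcal E^2\le3e^{-\gamma J/m}\,\|Ke^{\gamma N/m}\|^{2T}.$$

We bound the norm as in Chernoff bounds for expander walks [Gil98]. Write $e^{\gamma N/m}=1+R$, $P=uu^{\mathsf T}$ and $P_\perp=1-P$. A uniform non-identity string is trivial on a given block with probability at most $4^{-w}$. Since $0\le R\le2N/m\le2$, we get $\|Ru\|\le2\cdot2^{-w}$. Now

$$1+R=\big(P+P_\perp(1+R)P_\perp\big)+\big(PR+P_\perp RP\big).$$

By Lemma 6(b) and $\|1+R\|\le e^\gamma$, the product of $K$ with the first bracket has norm at most one. The second bracket has norm at most $4\cdot2^{-w}\le4d^{-64}$. Hence $\|Ke^{\gamma N/m}\|^{2T}\le2$. Finally, $J/m\ge2^{-13}wk\ge2^{-20}\gamma T$. ∎

### 4.2 High moments

Let $\mathcal K\subset\mathcal H^{\otimes k}$ be the convex hull of the vectors $X_1\otimes\cdots\otimes X_k$ with $\|X_i\|\le1$. We call the tensor factors *replicas*.

The projections $E_b$ on the individual replicas commute with $\Pi_{I_b}$ and $M_{I_b}$. Let $\Pi_b^\circ$ project onto the part of the range of $\Pi_{I_b}$ in which at most $k/64$ replicas are trivial on $I_b$.

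**Lemma 14.** *If the blocks in a set $B$ cover at least $63n/64$ qubits, then every $y\in\mathcal K$ satisfies*

$$\Big\|\prod_{b\in B}\Pi_b^\circ\,y\Big\|^2\le2^{-61nk/64}.$$

*Proof.* Consider $j\le k$ replicas of one block. By Schur–Weyl duality, the invariant vectors are spanned by the permutation operators $R_\sigma$, $\sigma\in S_j$. As in [BHH16], their Gram matrix has unit diagonal and row sums $\prod_{i<j}(1+i/D_b)\le3/2$. Its eigenvalues are therefore at least $1/2$. So the invariant projection is at most $2\sum_\sigma|R_\sigma\rangle\langle R_\sigma|$.

Compress this inequality by $(1-E_b)^{\otimes j}$, which annihilates $R_\sigma$ whenever $\sigma$ has a fixed point. Summing over the possible sets of trivial replicas gives

$$\Pi_b^\circ\preceq2\sum_\sigma|r_\sigma\rangle\langle r_\sigma|.\tag{4}$$

Here $\sigma\in S_k$ has at most $k/64$ fixed points, and $r_\sigma$ is $R_\sigma$ with $1-E_b$ applied to every replica that $\sigma$ moves.

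By convexity, we may take $y=X_1\otimes\cdots\otimes X_k$. Choose one permutation $\sigma_b$ for each $b\in B$, moving $j_b\ge63k/64$ replicas. We claim that

$$\Big\|\Big(\bigotimes_{b\in B}\langle r_{\sigma_b}|\Big)y\Big\|\le\prod_{b\in B}D_b^{-j_b/2}.\tag{5}$$

First absorb into each $X_i$ the projections $1-E_b$ and, at fixed points, the functionals $\langle\mathbb 1|$. This does not increase its norm. Now use the orthonormal basis $\sqrt{D_b}\,|x\rangle\langle x'|$ on each block. What remains of $\langle r_{\sigma_b}|$ is $D_b^{-j_b/2}$ times a contraction of indices belonging to *different* replicas. Merging the replicas one at a time and using $\|AA'\|_F\le\|A\|_F\|A'\|_F$ proves (5).

Finally, take the tensor product of (4) over $b\in B$ and use $2\,k!\le k^k\le D_b^{k/64}$. The squared norm is at most $\prod_{b\in B}D_b^{-62k/64}\le2^{-61nk/64}$. ∎

**Lemma 15.** *If $|z|=e^{-64/k}$, then $\mathbf E|\langle\Phi,\rho(z)\rangle|^k\le2^{-7nk/16}$.*

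*Proof.* Put $\Gamma=(z^N)^{\otimes k/2}\otimes(\bar z^N)^{\otimes k/2}$. This operator factors over the blocks as $\bigotimes_b\Gamma_b$. By (1), $M\Gamma=M'A$, where $A=\bigotimes_bM_{I_b}\Gamma_b$. The operators $M'$ and $A$ and their adjoints are contractions that preserve $\mathcal K$.

The factor $M_{I_b}\Gamma_b$ commutes with $\Pi_{I_b}$ and $\Pi_b^\circ$. We claim that it has norm at most $e^{-\gamma}$ on the kernel of $\Pi_b^\circ$. On the kernel of $\Pi_{I_b}$, this is Fact 4. On the remaining part, more than $k/64$ replicas are trivial, so $\Gamma_b$ has norm at most $e^{-1}$.

Decompose $y\in\mathcal K$ into joint eigenvectors $y_B$ of the projections $\Pi_b^\circ$, where $B$ is the set of blocks with eigenvalue one. If $B$ covers fewer than $63n/64$ qubits, it omits at least $n/(128w)$ blocks. Otherwise Lemma 14 bounds $\|y_B\|$. Hence

$$\|Ay\|^2\le e^{-\gamma n/(64w)}\|y\|^2+2^m2^{-61nk/64},$$

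and the same holds for $A^\dagger$. We iterate, using $\gamma T\ge64wk$ and $T2^m\le2^{nk/64}/8$, and find

$$\|(M\Gamma)^Ty\|^2\le e^{-nk}+T2^m2^{-61nk/64}\le2^{-15nk/16}.$$

The same bound holds with $(M\Gamma)^\dagger$ in place of $M\Gamma$.

The polynomial $\langle\Phi,\rho(z)\rangle$ has real coefficients, and $\|\rho\|\le\sqrt D$. Averaging over the outer parts of the circuit therefore gives vectors $y,y'\in\mathcal K$ with

$$\mathbf E|\langle\Phi,\rho(z)\rangle|^k=D^{k/2}\langle y',(M\Gamma)^{2T}y\rangle\le2^{nk/2}\,2^{-15nk/16}.$$

The last step is Cauchy–Schwarz, with $T$ factors on each side. ∎

### 4.3 Maximally distinguishable fraction

*Proof of Theorem 12.* Let $\mathcal G=\{\mathcal E\le\tau/2\}$, an event that does not depend on the query. By Lemma 13, $\Pr[\mathcal G^c]\le24\tau^{-2}2^{-cd}$.

Fix $\phi$ and put $g=\sum_{j\le J}\langle\Phi,\rho_j\rangle$. Extract each coefficient by Cauchy's formula on the circle $|z|=e^{-64/k}$. Minkowski's inequality and Lemma 15 give

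$$(\mathbf E|g|^k)^{1/k}\le(J+1)\,e^{64J/k}\,2^{-7n/16}\le2^{n/32}\,2^{n/64}\,2^{-7n/16}=2^{-25n/64}.$$

On $\mathcal G$, the inequality $|P_U[\phi]-\mathcal U[\phi]|>\tau$ forces $|g|>\tau/2$. Since $\tau\ge2^{-n/4}$, Markov's inequality yields

$$\mathfrak f(\mathcal G)\le\big(2\cdot2^{-9n/64}\big)^k\le2^{-nk/8}\le2^{-cnd/\log d}.$$

Lemma 2 completes the proof. ∎

## Appendix A: Far from any fixed distribution

Aaronson and Chen [AC17] bounded the expected distance from uniform by resampling one final gate. To prove Lemma 1, we show that after conditioning on any event that is not exponentially rare, some final gate can still be resampled at little cost.

*Proof of Lemma 1.* Fix the state $\psi$ before the last layer $g=(g_1,\dots,g_{n/2})$. Draw $x$ uniformly and independently, and let $x_j\in\{0,1\}^2$ be its part on the $j$-th pair. Let $u_j$ be the line spanned by $g_j^\dagger|x_j\rangle$, and put $y_j=(x_j,u_j)$. Then

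$$p:=DP_U(x)=D|\langle u_1\otimes\cdots\otimes u_{n/2}|\psi\rangle|^2$$

is a function of $y$. Write $\pi$ for the joint law of $(g,y)$, which is a product over $j$.

*One gate.* Consider the operator on $L^2(\mathbb{CP}^3)$ that averages over orthogonal lines. The zonal functions of this space are the Jacobi polynomials $P_l^{(2,0)}(2|\langle u|u'\rangle|^2-1)$. The eigenvalues are therefore

$$P_l^{(2,0)}(-1)/P_l^{(2,0)}(1)=(-1)^l\Big/\binom{l+2}2.$$

In particular, the operator has norm $1/3$ on mean-zero functions.

Let $h(x_j,u_j)=h_{x_j}(u_j)$ have mean zero. Centering each of the four functions $h_a$ leaves $\mathbf E_\pi[h|g_j]$ unchanged and does not increase $\|h\|$. Thus

$$\|\mathbf E_\pi[h|g_j]\|^2\le\frac1{16}\Big(\sum_a\|h_a\|^2+\frac13\sum_{a\ne a'}\|h_a\|\|h_{a'}\|\Big)\le\frac12\|h\|^2.$$

Taking adjoints, $\mathbf{Var}(\mathbf E_\pi[F|y_j])\le\frac12\mathbf{Var}F$ for every square-integrable $F(g_j)$. Consequently every function $h$ satisfies

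$$\mathbf E_\pi\big(F(g_j)-h(y_j)\big)^2\ge\tfrac12\mathbf{Var}F.\tag{6}$$

*Conditioning.* Suppose that the event in the lemma has probability $e^{-H}>0$. Let $\nu$ be $\pi$ conditioned on it. Under $\nu$, the string $x$ is still uniform and independent of $g$. The chain rule and superadditivity of relative entropy with respect to a product measure give

$$H=\mathrm{KL}(\nu\|\pi)\ge\sum_j\mathbf E_\nu\,\mathrm{KL}\big(\nu_{g_j|y}\,\|\,\pi_{g_j|y_j}\big).$$

Condition on the other coordinates $y_{-j}$. Let $f$ be the density of $g_j$ under $\nu$, and let $\delta_j$ be its total variation distance from Haar measure. Put $\bar f=\mathbf E_\pi[f|y_j]$. The $j$-th term is the average over $y_{-j}$ of

$$\mathbf E_\pi\big[f\ln(f/\bar f)\big]\ge\mathbf E_\pi\Big(\sqrt f-\sqrt{\bar f}\Big)^2\ge\tfrac12\Big(1-\big(\mathbf E_\pi\sqrt f\big)^2\Big)\ge\tfrac12\delta_j^2.$$

The middle inequality is (6), and the other two are the standard Hellinger comparisons. Hence some $j$ has $\mathbf E_\nu\delta_j\le2\sqrt{H/n}$.

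*Resampling.* Put $b(x)=\min(DQ(x),100)$. On the conditioning event,

$$\tfrac34\le\sum_x\min(P_U(x),Q(x))\le\tfrac1{50}+\mathbf E_x\min(p,b).$$

So $\mathbf E_\nu\min(p,b)\ge0.73$. Replacing $g_j$ by a fresh Haar gate changes this expectation by at most $100\,\mathbf E_\nu\delta_j$.

After the replacement, $p=4rB$. Here $r$ is $D/4$ times the marginal Born probability of $x_{-j}$, and $B\sim\mathrm{Beta}(1,3)$ is independent of $(r,b)$. Since $\mathbf E\,r=1$ and $\mathbf E\,b\le1$, concavity gives

$$\mathbf E\min(4rB,b)\le\mathbf E\min(4B,1)=1-(3/4)^4<0.69.$$

Therefore $200\sqrt{H/n}\ge0.04$, that is, $H\ge4\cdot10^{-8}n$. This holds for every $\psi$. ∎

## Appendix B: Moment calculations

*Proof of Lemma 8.* Arrange the odd-layer pairs as the leaves of a balanced binary tree, so that every node is a block. The internal nodes occupy at most $h=\lceil\log_2n\rceil$ levels. The projections $\Pi_I$ of the nodes commute, because any two nodes are nested or disjoint.

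Let $x_t=D^2\|M^ty\|_F$, where the Frobenius norm is unnormalized. This sequence is non-increasing, and $x_0\le4^n$. We claim that for every $a>0$,

$$x_{t+1}\le he^{-\gamma a}x_t+64^{ah+1}.\tag{7}$$

Let $\bar y$ be $M^ty$ averaged over an odd layer, so that $M\bar y=M^{t+1}y$. Decompose $\bar y$ into joint eigenvectors of the $\Pi_I$. In each eigenspace, call a node *bad* if its eigenvalue is zero. Leaves are not bad, and the parent of a bad node is bad.

*Many bad nodes.* Consider the components with at least $a$ bad nodes on some level, and group them by the first such level. Apply (1) to the nodes of that level. By Fact 4, $M$ shrinks each of these at most $h$ groups by a factor $e^{-\gamma a}$. This gives the first term of (7).

*Few bad nodes.* Every other component has $b\le ah$ bad nodes. They form a rooted subtree, which can be chosen in at most $4^b$ ways. The $b+1$ maximal nodes $I$ that are not bad partition the qubits. The norm of the component is at most that of the density operator $\prod_I\Pi_I\bar y$.

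Every eigenspace of this density operator is invariant under $\bigotimes_IV_I^{\otimes4}$, for all unitaries $V_I$ on these nodes. For $\Delta\ge4$, each irreducible $\mathrm U(\Delta)$-constituent of $(\mathbb C^\Delta)^{\otimes4}$ contains all permutations of the weight $(1,1,1,1,0,\dots,0)$. Its dimension is thus at least $\binom\Delta4\ge\Delta^4/256$.

It follows that all eigenvalues of the density operator are at most $256^{b+1}D^{-4}$. Its Frobenius norm is therefore at most $16^{b+1}D^{-2}$. Summing $4^b16^{b+1}$ over $b\le ah$ proves (7).

*Iteration.* If $\ln x_t\ge h^2$, take $a=(\ln x_t)/(20h)$ in (7). For large $n$ this gives

$$\ln x_{t+1}\le\Big(1-\frac\gamma{40h}\Big)\ln x_t.$$

So after $t_1=O(\log^2n)$ rounds, $\|M^{t_1}y\|_F\le D^{-2}e^{h^2}$. The adjoint $M^\dagger$ is $M$ shifted by one site of the ring, so the same bound holds for $(M^\dagger)^{t_1}y'$. Finally,

$$M^t-\Pi=M^{t_1}(M-\Pi)^{t-2t_1}M^{t_1}.$$

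The quantity in the lemma is therefore at most $D^{-4}e^{2h^2-\gamma(t-2t_1)}$, which is at most $D^{-4}e^{-\gamma t/2}$ for $t\ge C\log^2n$. ∎
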